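\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\allowdisplaybreaks
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\va}{{\bf a}}
\newcommand{\vb}{{\bf b}}
\newcommand{\vd}{{\bf d}}
\newcommand{\ve}{{\bf e}}
\begin{document}
\sloppy

\title{Majorization-Minimal Interval Aggregations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contiguous $m$-aggregation of a probability distribution $\p=(p_1,\dots,p_n)$ is obtained by cutting $\p$ into $m$ intervals and summing each of them. We call it \emph{minimal} if no other one lies strictly below it in the majorization order. Up to permutations, the minimal aggregations form the shortest list that contains an optimum for every Schur-concave measure of uncertainty. We ask how long this list can be. We prove that, for all $n$, its length is at most $\gamma^m$, and that it can be $\gamma^{m-o(m)}$, for an absolute constant $2<\gamma<\infty$. The list can be computed with $O(n)+2^{O(m)}\log n$ arithmetic operations. This gives an exact algorithm, linear in $n$ for fixed $m$, for non-additive criteria such as the guessing entropy that governs $m$-ary Fano coding. We also exhibit distributions with exponentially many minimal aggregations, of which at most two maximize any additive strictly concave criterion.
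\end{abstract}

\section{Introduction}
When an ordered alphabet is reduced by merging neighboring symbols, one would like the resulting classes to be as close to equiprobable as possible. Let $\p=(p_1,\dots,p_n)$ be a probability distribution with positive components, and let $m\le n$. Every choice of indices $0=i_0<i_1<\dots<i_m=n$ produces a \emph{contiguous $m$-aggregation} $\q$ of $\p$, with $q_r=p_{i_{r-1}+1}+\dots+p_{i_r}$. All aggregations in this paper are contiguous.

Cicalese and Vaccaro \cite{CV} showed how to find the aggregation of largest Shannon entropy by dynamic programming. They also observed that the splitting rule of $m$-ary Fano coding \cite{KLMM} maximizes instead the guessing entropy $\sum_r r\,q_{[r]}$ of \cite{Massey}, where $q_{[1]}\ge\dots\ge q_{[m]}$ are the sorted components. For this criterion they left the existence of an efficient algorithm open.

Both criteria, like all R\'enyi entropies, are Schur-concave: they can only increase when one moves down in the majorization order. A least aggregation in this order would maximize all of them at once, but it need not exist. For $\p=\frac1{18}(4,4,3,2,5)$ and $m=3$ there are two minimal aggregations, $\frac1{18}(8,5,5)$ and $\frac1{18}(4,7,7)$. Shannon entropy selects the first and min-entropy the second. This leads to our question: \emph{how many of the $\binom{n-1}{m-1}$ aggregations can be minimal?}

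Let $F(m)$ be the supremum of this number over all $n$ and $\p$, where aggregations that are permutations of each other are counted once. It is not evident that $F(m)$ is finite. Our main result is that there is an absolute constant $2<\gamma<\infty$ with
\begin{equation}\label{eq:main}
2^{m-2}\le F(m)\le\gamma^m,\qquad \lim_{m\to\infty}F(m)^{1/m}=\gamma .
\end{equation}
The proof yields an algorithm that lists all minimal aggregations in time $O(n)+2^{O(m)}\log n$, with arithmetic operations and comparisons at unit cost. Any Schur-concave function can then be maximized by scanning the list. We also show that additive criteria $\sum_r\varphi(q_r)$, to which the dynamic program of \cite{CV} applies, can miss nearly all of the list. For $m\ge12$ it can have $2^{m-12}$ members or more, while all strictly concave $\varphi$ together select at most two. We do not determine $\gamma$, and the constants in our upper bound are large.

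Section \ref{sec:related} reviews earlier work. Section \ref{sec:paths} restates the problem in terms of paths. Section \ref{sec:upper} contains the upper bound and the algorithm, and Section \ref{sec:lower} contains the constructions.

\section{Related work}\label{sec:related}
The algorithm of \cite{CV} takes time $O(n^2m)$. For an additive concave criterion the interval costs have the Monge property, which lowers the time to $O(nm)$ \cite{AST,HCSM} and, by a recent result, to $O(n\log n)$ \cite{CL}. The largest component can be minimized, and the smallest maximized, in linear time \cite{FZ}. The former problem can also be solved with polynomially many (in $m$) binary searches on the prefix sums \cite{Nicol}. Bruno and Vaccaro \cite{BV} maximize the entropy of a contiguous aggregation subject to an upper bound on that entropy. Each of these works fixes one criterion and exploits its form. For guessing entropy, or for a general Schur-concave criterion, we know of no earlier exact algorithm whose running time has an exponent of $n$ independent of $m$.

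A different line of research studies sets that do possess a least majorized element, such as sets of network flows \cite{Veinott} and base polyhedra \cite{FM,SU}. The example above shows that contiguous aggregations are not of this kind. Closest to our question in spirit is the paper of Chang \emph{et al.} \cite{CCGHR}, who bound and enumerate the nonmajorized \emph{shapes} of partitions with prescribed ranges for the class sizes. There majorization compares vectors of cardinalities in a box. Here it compares vectors of probabilities, and the available cut points form an arbitrary finite set.

We borrow two elementary tools. Moving a single cut to balance two neighboring classes is the basic step of B\'ar\'any and Grinberg \cite{BG}. The greedy walks of Section \ref{sec:upper} are the usual feasibility tests of bottleneck partitioning \cite{FZ,Nicol}.

\section{Minimal aggregations as paths}\label{sec:paths}
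We first recall some facts from \cite{MOA}. Write $a_+=\max\{a,0\}$. For real vectors $\ve,\vd$ of equal length and sum, $\vd$ \emph{majorizes} $\ve$, written $\ve\preceq\vd$, if $L_k(\ve)\le L_k(\vd)$ for all $k$, where $L_k$ is the sum of the $k$ largest components. Equivalently,
\begin{equation}\label{eq:hinge}
\textstyle\sum_r(e_r-\theta)_+\le\sum_r(d_r-\theta)_+\quad\mbox{for all }\theta .
\end{equation}
For each $\theta$, this inequality is the same as $\sum_r(\theta-e_r)_+\le\sum_r(\theta-d_r)_+$. Components common to $\ve$ and $\vd$ may be ignored. We write $\ve\prec\vd$ if, in addition, $\ve$ is not a permutation of $\vd$. Replacing a group of components, not all equal, by their average moves a vector strictly down. A function $\Phi$ is Schur-concave if $\ve\preceq\vd$ implies $\Phi(\ve)\ge\Phi(\vd)$. Logarithms are binary.

\begin{definition}
An $m$-aggregation $\q$ of $\p$ is \emph{minimal} if no $m$-aggregation $\q'$ of $\p$ satisfies $\q'\prec\q$.
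\end{definition}

Every Schur-concave function is maximized at some minimal aggregation. Conversely, a minimal $\q^*$ is, up to permutation, the only aggregation that maximizes the symmetric concave function $-\sum_k(L_k(\q)-L_k(\q^*))_+$. Thus $F(m)$ is exactly the worst-case length of a shortest list that serves all Schur-concave criteria.

\begin{lemma}\label{lem:crit}
Let $\ve,\vd$ have equal length and sum. If for some $t$
\begin{align*}
\textstyle\sum_r(e_r-t)_+&<\max\vd-t,\\
\textstyle\sum_r(t-e_r)_+&\le(t-\min\vd)_+,
\end{align*}
then $\ve\prec\vd$.
\end{lemma}
\begin{proof}
For $\theta\ge t$, the left side of (\ref{eq:hinge}) is at most $\big(\sum_r(e_r-t)_+-(\theta-t)\big)_+\le(\max\vd-\theta)_+$. For $\theta\le t$ we get in the same way $\sum_r(\theta-e_r)_+\le(\theta-\min\vd)_+$. Finally, $\max\ve<\max\vd$.
\end{proof}

\begin{definition}
A \emph{system} of length $M$ is a sequence of finite nonempty sets $S_0,\dots,S_M\subset\mathbb R$, its \emph{layers}, with $|S_0|=|S_M|=1$. A \emph{path} is a sequence $\x$ with $x_r\in S_r$. Its \emph{steps} are $d_r=x_r-x_{r-1}$, for $1\le r\le M$, and its \emph{bends} are $\kappa_i=d_{i+1}-d_i$, for $0<i<M$. Paths are compared by majorization of their step vectors, and minimal paths are defined accordingly.
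\end{definition}

Minimality is preserved by changing all signs, by reversing the order of the layers, and by adding $a+tr$ to each $S_r$. By the last operation we can \emph{normalize} a system so that $S_0=S_M=\{0\}$. By (\ref{eq:hinge}), a subpath of a minimal path is minimal among the subpaths with the same endpoints.

\begin{lemma}\label{lem:equiv}
(a) Let $s_k=p_1+\dots+p_k$. The minimal $m$-aggregations of $\p$ are the step vectors of the minimal paths of the system $S_0=\{0\}$, $S_m=\{1\}$, $S_r=\{s_0,\dots,s_n\}$ for $0<r<m$.

(b) Given a normalized system of length $m$ and a small enough $\varepsilon>0$, there is a distribution whose minimal $m$-aggregations are the vectors $(\frac1m+\varepsilon d_r)_r$, where $\vd$ ranges over the step vectors of the minimal paths.
\end{lemma}
\begin{proof}
(a) Aggregations correspond to strictly increasing paths, so it suffices to show that any other path strictly majorizes one of these. Passing to the running maximum gives a path with steps $0\le e_r\le(d_r)_+$. Then $\ve\preceq\vd$, by the first form of (\ref{eq:hinge}) for $\theta\ge0$ and the second for $\theta\le0$. While there is a zero step, delete it and split a step that covers two or more symbols. Such a step exists because $n\ge m$. We end with an aggregation $\q\preceq\vd$. The relation is strict, since $\q$ is positive and $\vd$ is not.

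(b) Take as prefix sums the union of the clusters $r/m+\varepsilon S_r$. The aggregations using one point from each cluster correspond to the paths. Any other aggregation uses some cluster twice and skips another, so it has a component $O(\varepsilon)$ and a component at least $2/m-O(\varepsilon)$. By Lemma \ref{lem:crit} with $t=1/m$, it strictly majorizes all those of the first kind.
\end{proof}

\section{An algorithm for listing the minimal aggregations}\label{sec:upper}
We show that a minimal path of length $m$ can be described with $O(m)$ bits to a \emph{decoder} that knows the system. The decoder uses polynomially many (in $m$) arithmetic operations and \emph{queries}. A query asks for the least point of a layer that is at least a given number (its successor), or the greatest that is at most that number (its predecessor). An integer $g$ is sent in self-delimiting form, with $O(\log(2+|g|))$ bits.

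The description reveals one interior point and continues recursively on its two sides. In a path of length $M$, layer $i$ has \emph{depth} $\delta_i=\min\{i,M-i\}$. We shall be able to afford $O(\log 2\delta_i)$ bits for revealing $x_i$, which is enough to name $i$. The next lemma says that a point with a large bend is cheap once the decoder knows the right scale. The main difficulty is to convey that scale, because different minimal paths can have very different scales.

\subsection{Some properties of minimal paths}
\begin{lemma}\label{lem:pin}
Let $\x$ be minimal. Suppose the decoder knows $i$ and numbers $a$ and $w>0$ such that $|x_i-a|\le Kw$ and $|\kappa_i|\ge w/K$ for some integer $K\ge2$. Then $x_i$ can be described with $O(\log K)$ bits.
\end{lemma}
\begin{proof}
No point of $S_i$ lies strictly between $x_i$ and $x_i+\kappa_i$. Indeed, moving $x_i$ there would replace $d_i,d_{i+1}$ by two numbers strictly between them with the same sum. This open interval contains a number $a+gw/(2K)$ with $g$ an integer and $|g|=O(K^2)$. The point $x_i$ is its successor or predecessor. Send $K$, $g$ and the sign of $\kappa_i$.
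\end{proof}

From now on systems are normalized. The \emph{greedy walk of slope $t$} is given by $y_0=0$ and
$$y_r=\min\{s\in S_r:\ s\ge y_{r-1}+t\},$$
where $\min\emptyset=+\infty$. When $t$ is understood, we write $\hat y_r=y_r-tr$ and $\hat x_r=x_r-tr$. Note that $\hat y_r\ge0$.

\begin{lemma}\label{lem:greedy}
Let $\x$ be minimal and let $\y$ be the greedy walk of slope $t$. If $1\le k\le M$ and $y_{k-1}\le x_{k-1}$, then
$$d_r-t\le\max\{\hat y_{k-1},\hat x_k\}\qquad\mbox{for all } r\le k.$$
\end{lemma}
\begin{proof}
Let $\ve$ be the step vector of $(y_0,\dots,y_{k-1},x_k)$. Then $e_r\ge t$ for $r<k$, and $e_k\ge d_k$. Hence $\sum(e_r-t)_+=\max\{\hat y_{k-1},\hat x_k\}$ and $\sum(t-e_r)_+\le(t-d_k)_+$. If the claim failed, Lemma \ref{lem:crit} would contradict the minimality of $(x_0,\dots,x_k)$.
\end{proof}

Define the \emph{scale} of a path of length $M\ge2$ as
$$\sigma=\max_{0<i<M}\delta_i^3|\kappa_i| .$$

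\begin{lemma}\label{lem:bounds}
For every path, $\sum_r|d_r|\le7\sigma$ and $|x_r|\le4\sigma$. Moreover, with $h_r=\min\{r,M+1-r\}$,
\begin{equation}\label{eq:step}
|d_r|\le 4\sigma/M+2\sigma/h_r^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since the steps sum to zero,
$$d_r=\sum_{i<r}\frac iM\kappa_i-\sum_{i\ge r}\frac{M-i}M\kappa_i .$$
Also $\sum_i\delta_i|\kappa_i|\le2\sigma\sum_{i\ge1}i^{-2}<3.5\sigma$. Therefore $\sum_r|d_r|\le\sum_i2i(M-i)|\kappa_i|/M\le7\sigma$, and $|x_r|$ is at most half of this. For (\ref{eq:step}) we may assume $h_r=r$, by symmetry. The terms with $r\le i<M/2$ contribute at most $\sigma\sum_{i\ge r}i^{-3}\le2\sigma/r^2$. Every other term has absolute value $\delta_i|\kappa_i|/M$.
\end{proof}

We call $\sum_r|d_r|$ the \emph{variation} of the path.

\begin{lemma}\label{lem:v}
The decoder can compute a path whose variation is at most twice the smallest possible.
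\end{lemma}
\begin{proof}
Let $\rho=\max_r\min_{s\in S_r}|s|$. If $\rho=0$, take the zero path. Otherwise the least variation lies in $[2\rho,2M\rho]$, so an optimal path stays in $[-M\rho,M\rho]$. Keep in each layer only the successors of the multiples of $\rho/M$ in this range. The optimal path can be moved to retained points by changing each coordinate by at most $\rho/M$, which adds at most $2\rho$ to its variation. A shortest path computation on the $O(M^3)$ retained points completes the proof.
\end{proof}

\subsection{Revealing one point}
Let $\x$ be minimal, with $\sigma>0$. After a possible reversal, the maximum defining $\sigma$ is attained at a layer $\ell\le M/2$. Put $\lambda=100\ell^3$. After a possible change of signs, there is $b\in\{\ell,\ell+1\}$ such that
$$D:=d_b\ge\sigma/(2\ell^3)=50\sigma/\lambda .$$
These two symmetries, and the case distinctions below, are sent with $O(1)$ bits. Call a number in $[\sigma/\lambda^3,100\sigma]$ a \emph{gauge}. We have $|x_\ell|\le4\sigma$ and $|\kappa_\ell|=\sigma/\ell^3$. By Lemma \ref{lem:pin}, a decoder that knows a gauge can thus be told $x_\ell$ with $O(\log2\ell)$ bits.

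\begin{lemma}\label{lem:key}
At least one of the following holds.

(A) Some interior point $x_i$, together with $i$, can be described with $O(\log2\delta_i)$ bits.

(B) We have $x_r\ge43\sigma/\lambda$ for $\lambda\le r\le M/\lambda$. Moreover, there is an index $j$, with $2\lambda<j<\sqrt M$, from which the decoder can compute a number $Z$ such that
\begin{equation}\label{eq:anchor}
|Z-x_j|\le|d_{\lceil M/2\rceil}-d_j| .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the shape of $\x$.}
Let $\z$ be the path of Lemma \ref{lem:v} and let $v\le14\sigma$ be its variation. If $v$ is a gauge then (A) holds, so assume $v<\sigma/\lambda^3$. Since $\z\not\prec\x$, Lemma \ref{lem:crit} with $t=0$ shows that $v>0$ and that all steps of $\x$ exceed $-v$. The same lemma with $t=-v$ shows that $Mv\ge D$. Hence $M>50\lambda^2$.

The negative steps among the first $\lambda$ have total size at most $\lambda v\le\sigma/\lambda$. By (\ref{eq:step}), $\sum_{\lambda<r\le M/\lambda}|d_r|\le6\sigma/\lambda$. The same estimates hold at the other end. Consequently,
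\begin{align}
x_r&\ge D-7\sigma/\lambda &&(b\le r\le M/\lambda),\label{eq:left}\\
x_{M-r}&\le7\sigma/\lambda &&(0\le r\le M/\lambda).\label{eq:right}
\end{align}
In particular, the first assertion of (B) holds.

\smallskip
\emph{Step 2: a critical slope.}
Call $u>0$ \emph{safe} if the greedy walk of slope $-u/M$ has $y_r\le u$ for all $r\le M-\sqrt M$. Every $u\ge Mv$ is safe, since by induction its walk satisfies $y_r\le z_r$. The decoder can therefore find the first safe number $u$ in the sequence $v,2v,4v,\dots$

We claim that $u>\sigma/\lambda$. Suppose otherwise, and let $\y$ be the walk of $u$. By (\ref{eq:left}), $x_b>D/2$. Let $k>b$ be the first index with $x_k\le D/2$. By (\ref{eq:right}) with $r=\lceil\sqrt M\rceil$, we have $k\le M-\sqrt M$. Hence $y_{k-1}\le u<D/2<x_{k-1}$. Lemma \ref{lem:greedy} now gives $D\le D/2+u<D$, a contradiction.

If $u\le100\sigma$, then $u$ is a gauge and (A) holds. So assume $u>100\sigma$, and put $t=-u/(2M)<-50\sigma/M$. As $u\ne v$, the number $u/2$ is not safe. Thus the greedy walk $\y$ of slope $t$ satisfies $y_r>50\sigma>x_r$ for some $r\le M-\sqrt M$.

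\smallskip
\emph{Step 3: the walk meets the path.}

\emph{Case 1: $d_1\ge t$.} Then $y_1\le x_1$. Let $j\ge1$ be the first index with $y_j\ge x_j$, so that $j\le M-\sqrt M$. If $y_j=x_j$, it is enough to name $j$, and (A) holds. Otherwise $j\ge2$ and, by the definition of the walk, $x_j<y_{j-1}+t$. Thus
\begin{equation}\label{eq:cross}
0\le\hat y_r<\hat x_r\ \ (1\le r<j),\qquad \hat x_j<Y:=\hat y_{j-1}.
\end{equation}
It follows that $d_j<t$. By (\ref{eq:step}), every step with $h_r\ge\sqrt M$ exceeds $t$. Hence $j<\sqrt M$ and $d_{\lceil M/2\rceil}>t$. The number $Z=y_{j-1}+t$ satisfies $0<Z-x_j<t-d_j$, which gives (\ref{eq:anchor}). If $j>2\lambda$, we have (B). If $j\le2\lambda$, we go to Step 4, noting that $Y\le4\sigma+j|d_j|\le10\sigma$ by Lemma \ref{lem:bounds}.

\emph{Case 2: $d_1<t$.} Change all signs, reset $t=0$, and let $\y$ be the greedy walk of slope $0$ in the new system. Now $x_1>0$, while $x_b<0$ by (\ref{eq:left}). The first $j\ge1$ with $y_j\ge x_j$ thus satisfies $j\le b\le2\lambda$. As before, either $y_j=x_j$ and (A) holds, or $j\ge2$ and (\ref{eq:cross}) holds, with $Y\le4\sigma$.

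\smallskip
\emph{Step 4: an early crossing.}
We are left with (\ref{eq:cross}), where $2\le j\le2\lambda$ and $Y\le10\sigma$. Lemma \ref{lem:greedy} with $k=j$ gives $d_r-t\le Y$ for $r\le j$. Hence $0<\hat x_r\le rY$ for $1\le r<j$, and in particular $Y>0$.

Let $i_0=\min\{\ell,j-1\}$, and let $i\ge i_0$ be the first index with $i^3|\kappa_i|\ge Y/10$. Since $\ell$ has this property, $i\le\ell$ and $\delta_i=i$. We have $|d_{i_0}-t|\le i_0Y$ and $\sum_{i_0\le r<i}|\kappa_r|\le Y$. Therefore
$$|\hat x_i|\le i_0Y+(i-i_0)(i_0+1)Y\le2i^2Y .$$
If $i=\ell$ then $j\le200i^3$, and if $i<\ell$ then $j=i_0+1\le i+1$. So $i$ and $j$ can be sent with $O(\log2i)$ bits. The decoder computes $Y$, and Lemma \ref{lem:pin} with $a=ti$, $w=Y$ and $K=10i^3$ gives (A).
\end{proof}

\subsection{Revealing the whole path}
In case (B), the index $j$ may cost much more than we can afford for one point. However, the same number $Z$ provides gauges for later points as well, no matter how quickly their scales decrease.

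\begin{lemma}\label{lem:code}
There is an absolute constant $C$ such that every minimal path of a system of length $m$ can be described with at most $Cm$ bits.
\end{lemma}
\begin{proof}
Given a subpath of length $M\ge2$ with known endpoints, we normalize it, reveal an interior point $x_i$, and split it there. Call $\delta_i$ the \emph{weight} of the split. The longer part, with ties broken in a fixed way, continues the current \emph{chain} of subpaths, and the other part starts a new chain. Along a chain, each split reduces the length by its weight.

If $\sigma=0$, we reveal $x_1=0$ with $O(1)$ bits. If (A) of Lemma \ref{lem:key} holds, we use it. Otherwise (B) holds, and we split at $\ell$ after supplying a gauge as follows.

Each chain stores at most one \emph{anchor} for each of its two ends. An anchor is a pair $(j,Z)$ as in (B). It stays attached to its layer, and $Z$ is transformed like a point of that layer under later normalizations and symmetries. Consider the anchor of the end from which the current $\ell$ is measured. It is \emph{usable} if $j>2\lambda$ for the current $\lambda$, and the length has decreased by at most $j/2$ since its creation. If that end has no usable anchor, we send the index $j$ given by (B) and store the new anchor in place of any old one. The new anchor is usable.

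\smallskip
\emph{A usable anchor provides a gauge.}
Let $M_0>j^2$ be the length at its creation. Let $M,\sigma,\lambda,\x$ refer to the current subpath, in which the anchor lies in a layer $j'\in[j/2,j]$. We have $j'>\lambda$ and
$$j'\lambda<j^2/2<M_0/2\le M .$$
By (B) for the current subpath, $43\sigma/\lambda\le x_{j'}\le4\sigma$. The two steps that appear in (\ref{eq:anchor}) had $h_r\ge j$ at creation. They still belong to the subpath, and now have $h_r\ge j/2>\lambda$. Since $M>\lambda^2$, (\ref{eq:step}) bounds each of them by $6\sigma/\lambda^2$. Both sides of (\ref{eq:anchor}) are unchanged by normalizations and symmetries. Hence $|Z-x_{j'}|\le12\sigma/\lambda^2\le\sigma/\lambda$, and $Z\in[42\sigma/\lambda,5\sigma]$ is a gauge.

\smallskip
\emph{The cost of the anchors.}
An anchor costs $O(\log j)$ bits. Let $w_1,\dots,w_k$ be the weights of the splits in its chain, from the one that creates it to the one that replaces it, both included. If it is never replaced, continue to the end of the chain, so that $\sum w_i=M_0-1>j/2$. If it is replaced, then $\sum w_i>j/2$ or $200w_k^3\ge j$. Since $\prod(2w_i)\ge\sum2w_i$, in all cases $\log j=O(\sum\log2w_i)$. Each split is charged in this way by at most two anchors for each end.

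\smallskip
The whole description thus has length $O(\sum\log2w)$, summed over the weights $w$ of all splits. For a path of length $M$, this sum is at most $2M-2-\log M$. This is clear for $M=1$. If the first split has weight $w\le M/2$, induction bounds the sum by
\begin{align*}
&2M-4-\log w-\log(M-w)+\log2w\\
&\qquad=2M-3-\log(M-w)\le2M-2-\log M .\qedhere
\end{align*}
\end{proof}

\begin{algorithm}[ht]
\small
{\sc Minimal-Aggregations}$(p_1,\dots,p_n,m)$
\begin{algorithmic}[1]
\STATE Compute the prefix sums $s_0,\dots,s_n$ and set ${\cal L}\leftarrow\emptyset$
\FOR{each binary string of length at most $Cm$}
\STATE Run the decoder on it, in the system of Lemma \ref{lem:equiv}(a), stopping if its polynomial bound on operations is exceeded
\STATE If it returns a path, add the step vector to ${\cal L}$
\ENDFOR
\STATE Return the members of ${\cal L}$ that strictly majorize no other member
\end{algorithmic}
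\caption{Listing all minimal aggregations}
\label{algo:list}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Every probability distribution has at most $2^{O(m)}$ minimal contiguous $m$-aggregations, with an absolute constant in the exponent, even if permutations are counted separately. Algorithm \ref{algo:list} lists them in time $O(n)+2^{O(m)}\log n$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:equiv} and \ref{lem:code}, the list ${\cal L}$ has at most $2^{Cm+1}$ members and contains all minimal aggregations. Each of its other members strictly majorizes a minimal one and is discarded. Every query is a binary search on the prefix sums, and the last line takes time $2^{O(m)}$.
\end{proof}

\begin{corollary}
Any Schur-concave function can be maximized exactly over the contiguous $m$-aggregations of $\p$ in time $O(n)+2^{O(m)}\log n$, plus $2^{O(m)}$ evaluations of the function. In particular, an aggregation of maximum guessing entropy, that is, an optimal $m$-ary Fano split, can be found in time $O(n)$ whenever $m\le c\log n$, for an absolute constant $c>0$.
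\end{corollary}

\section{Distributions with many minimal aggregations}\label{sec:lower}
By Lemma \ref{lem:equiv} and Theorem \ref{thm:upper}, $F(m)$ is the largest number of pairwise incomparable minimal paths in a system of length $m$. Call a path $\x$ \emph{isolated} if no path $\z\ne\x$ satisfies $\z\preceq\x$. Its \emph{pieces} are its maximal runs of equal steps.

\begin{lemma}\label{lem:plant}
Suppose a system of length $m$ has isolated paths $\x^1,\dots,\x^K$, no two of which share a point in an interior layer. Suppose the pieces of each $\x^k$ have distinct step values, and let $m_{k,1},m_{k,2},\dots$ be their lengths. Then
$$F(m)\ge\sum_{k=1}^K\prod_iF(m_{k,i}).$$
\end{lemma}
\begin{proof}
For a piece of $\x^k$ that starts at layer $\alpha$ and has length $h$, choose a normalized system $(T_0,\dots,T_h)$ attaining $F(h)$. Replace the point $x^k_{\alpha+r}$ by the set $x^k_{\alpha+r}+\varepsilon T_r$, for $0<r<h$. Do this for all pieces. Each new path \emph{lies over} the old path to which it tends as $\varepsilon\to0$.

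Failure of majorization persists under small perturbations. So, for small $\varepsilon$, a path over $\x^k$ can majorize only paths over $\x^k$. For such paths, the steps of each piece have a fixed sum, and the steps of different pieces lie in disjoint intervals. If $\theta$ lies in the interval of one piece, the other pieces contribute equally to the two sides of (\ref{eq:hinge}). Hence majorization holds if and only if it holds on every piece. Choosing a minimal path independently on each piece proves the bound.
\end{proof}

\begin{theorem}\label{thm:growth}
The limit $\gamma=\lim_{m\to\infty}F(m)^{1/m}$ exists and satisfies $2<\gamma<\infty$. Moreover, $2^{m-2}\le F(m)\le\gamma^m$ for all $m$.
\end{theorem}
\begin{proof}
Applied to a system consisting of a single path with two pieces, Lemma \ref{lem:plant} gives $F(a+b)\ge F(a)F(b)$. By Fekete's lemma, the limit exists and equals $\sup_mF(m)^{1/m}$. It is finite by Theorem \ref{thm:upper}.

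For $m\ge3$, take the normalized system with $S_r=\{\pm(m-r)\}$ for $0<r<m$. The two paths with steps $\pm(m-1,-1,\dots,-1)$ are incomparable. Any other path strictly majorizes one of them, as one sees by averaging its last $m-1$ steps. Both are therefore isolated, and $F(m)\ge2F(m-1)$. This gives $F(m)\ge2^{m-2}$.

It remains to prove that $\gamma>2$. Let $N=500$. For $k=1,\dots,65$, let $\x^k$ start at $0$ and take $N$ steps equal to $200+k$, then $N$ equal to $k-200$, then $N$ equal to $-2k$. Consider the system formed by the points of these paths, which are disjoint in the interior layers. The largest step $200+k$ and the smallest step $k-200$ both increase with $k$, so the paths are pairwise incomparable.

Suppose that $\z\preceq\x^k$. Then the steps of $\z$ have absolute value at most $265$. In layers $N$ to $2N$ the given paths are at least $N$ apart, so passing from one to another there takes a step of absolute value at least $300$. Thus $\z$ agrees with a single $\x^{k'}$ in these layers. Averaging the first $N$ steps and the last $N$ steps gives $\x^{k'}\preceq\z$, strictly unless $\z=\x^{k'}$. It follows that $k'=k$ and $\z=\x^k$. All 65 paths are isolated, and Lemma \ref{lem:plant} gives $F(3N)\ge65\cdot2^{3N-6}>2^{3N}$.
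\end{proof}

\subsection{Aggregations missed by additive criteria}
The last construction places two systems side by side. Let $(A_r)$ and $(B_r)$ be normalized systems of length $k$. Their \emph{fork} of height $T$ is the normalized system of length $k+2$ with
$$S_{r+1}=(A_r+T)\cup(B_r-T),\qquad 0\le r\le k.$$
A path that stays on one side has the steps of a path of that side, together with $T$ and $-T$.

\begin{lemma}\label{lem:fork}
For large $T$, every path of the fork that changes sides strictly majorizes every path that does not.
\end{lemma}
\begin{proof}
For a path on one side, $L_1=L_{k+1}=T$, and $L_i=T+O(1)$ for $1<i<k+1$. A path that changes sides has largest step $L_1\ge T$ and smallest step $-L_{k+1}\le-T$. One of these two has absolute value at least $2T-O(1)$. Since $L_i$ is concave in $i$, we get $L_i\ge T+T/k-O(1)$ for $1<i<k+1$.
\end{proof}

\begin{theorem}
For every $m\ge12$ there are a distribution $\p$ and two of its contiguous $m$-aggregations $\q',\q''$ with the following properties. The distribution $\p$ has at least $2^{m-12}$ pairwise incomparable minimal $m$-aggregations. Yet, for every strictly concave $\varphi:(0,1]\to\mathbb R$, each $m$-aggregation that maximizes $\sum_r\varphi(q_r)$ equals $\q'$ or $\q''$.
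\end{theorem}
\begin{proof}
Append $m-10$ zeros to each of the vectors
$$\va=(5,2,2,-2,-2,-5),\quad \vb=(4,4,-2,-2,-2,-2).$$
Comparing the two largest components shows that $\vb\not\preceq\va$. Comparing the two smallest shows that $-\vb\not\preceq\va$. On the other hand, the concatenated vectors satisfy
\begin{equation}\label{eq:pair}
(\vb,-\vb)\prec(\va,\va),
\end{equation}
since, up to order, they differ only in that two pairs $(4,-4)$ become $(5,-5)$.

Let ${\cal B}$ be the fork, of large height $T'$, of the one-path systems with steps $\vb$ and $-\vb$. Let ${\cal A}$ be obtained from the one-path system with steps $(T',\va,-T')$ by the construction of Lemma \ref{lem:plant}. It has at least $F(m-10)\ge2^{m-12}$ pairwise incomparable minimal paths. By averaging, each of its paths majorizes $(T',\va,-T')$. For small $\varepsilon$, none of them majorizes $(T',\pm\vb,-T')$.

Now take the fork of ${\cal A}$ and ${\cal B}$, of large height $T$. It has length $m$. Let $\y,\z$ be its paths corresponding to $\vb,-\vb$. By Lemma \ref{lem:fork}, every path other than $\y$, $\z$ and those coming from ${\cal A}$ strictly majorizes $\y$. No path from ${\cal A}$ majorizes $\y$ or $\z$. Hence the minimal paths of ${\cal A}$ remain minimal.

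Realize this system by a distribution, using Lemma \ref{lem:equiv}(b), and let $\q',\q''$ correspond to $\y,\z$. Put $\Phi(\q)=\sum_r\varphi(q_r)$. Strict concavity implies that every maximizer of $\Phi$ is minimal. So it is $\q'$, $\q''$, or an aggregation $\q$ coming from ${\cal A}$. In the last case (\ref{eq:pair}) gives $2\Phi(\q)<\Phi(\q')+\Phi(\q'')$, which is impossible for a maximizer.
\end{proof}

\end{document}
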